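# UNIVERSALITY OF TRAFFIC EQUILIBRIA AND THE COMPLEXITY OF LOCAL DEMAND ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Origin-destination (OD-) demand in a congested network is commonly estimated by locally minimizing the distance between an equilibrium and observed data. We show that very simple networks can simulate arbitrary piecewise linear computations. Given a circuit of additions, subtractions and positive parts with $k$ inputs, we construct in polynomial time an acyclic network with one origin, $k$ destinations and affine travel times of slope one. On a prescribed box of demands, its equilibrium arc flows reproduce the outputs of the circuit exactly, up to translation and a scale factor that may be exponentially small.

This locates the boundary of tractability for least squares demand estimation with affine, separable, strictly increasing travel times. With one OD-pair, a local minimizer can be found in polynomial time. With two OD-pairs the task is strongly NP-hard, even if the data are exact except for one count that is wrong by one vehicle. With two pairs it is also PLS-complete to find integer demands that cannot be improved by adding or removing one trip. Finally, there are such instances in which every polygonal descent path from the prior estimate to the only local minimizer has exponentially many segments.

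**Keywords.** Active Set Method, Computational Complexity, Inverse Complementarity Problem, Local Minimizer, OD-demand Estimation, Wardrop Equilibrium

## 1 Introduction

An equilibrium model has to be calibrated before it can be used, and calibration is usually a nonconvex problem even when the model itself is convex. A standard example is the estimation of OD-demand from traffic counts, cf. [5, 19]. Since global solutions appear to be out of reach, one settles for local ones. Scholtes [15] formulated the estimation problem as a quadratic program with complementarity constraints (QPEC). He gave an active set method that delivers a local minimizer under a linear independence condition, in the expectation that local optimization would remain viable for large instances. Methods with related guarantees are still being developed, e.g. [8]. Our aim is to find out when a local solution can be computed efficiently by any method.

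For general bilevel programs, it is NP-hard to check local optimality [18] and to find a local minimizer [13]; the latter result follows the approach of [1] to quadratic programs. These reductions use a growing number of design variables and freely chosen lower level problems. Demand estimation looks much more benign. Its lower level is a network flow problem, and with a single origin it has the structure of an electrical network. It is known that equilibrium flows can have exponentially many breakpoints as functions of the demand [10], and that parametric minimum cost flows can encode NP-hard questions [3]. Neither fact prevents the efficient computation of a local minimizer. Indeed, for bilevel linear programs with one design variable, global optimization is NP-hard while local optimization is polynomial [16].

Our main result is that the network structure imposes no restriction on the shape of the response to demand. Every piecewise linear circuit can be evaluated exactly, up to scale, by a single-origin network of polynomial size in which all arcs have the same slope. The consequences for the least squares problem are as follows.

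| Task | One OD-pair | Two OD-pairs, common origin |
|---|---|---|
| Find a local minimizer | polynomial | strongly NP-hard |
| Find an integer local minimizer | polynomial | PLS-complete |
| Find the global minimum | NP-hard | strongly NP-hard |

The closest constructions known to us are those of Scellier and Mishra [14], who approximate neural networks by resistors, diodes and amplifiers, and of Fearnley et al. [4], who simulate circuits by quadratic programs. Both have to contend with the fact that each gate acts back on its inputs, and both make this reaction small. Small errors can create new local minimizers. We arrange instead that the reaction is linear and then cancel it exactly, using only identical arcs. The homogenization argument for NP-hardness is in the spirit of [1, 13]. PLS-hardness in two dimensions was shown for stationary points of general smooth functions in [7].

The next section states the estimation problem. Section 3 contains the universality theorem and Section 4 converts it into a statement about least squares objectives. We treat local minimization in Section 5 and return to the active set method in Section 6. Proofs are collected in the appendix.

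## 2 Demand estimation in traffic assignment models

Consider a directed network with $m$ arcs, $k$ OD-pairs and a set $P$ of paths that contains at least one path for each pair. The set $P$ is either given as a list or consists of all paths. Let $\Delta$ and $\Lambda$ be the arc-path and OD-path incidence matrices. The travel time on arc $a$ is $c_a(f_a)=s_af_a+d_a$, with rational $s_a>0$ and $d_a\ge0$. A path flow $h$ is an equilibrium for the demand $T\ge0$ if, for some $u$,

$$\min\{h,\ \Delta^\top c(\Delta h)-\Lambda^\top u\}=0,\qquad \Lambda h=T.\tag{1}$$

Equilibria exist and share the same arc flow $f(T)=\Delta h$. This flow solves a convex quadratic program [2] and can be computed in polynomial time [11]. We write $u(T)$ for the vector of minimal travel times. Given rational data $\hat f,\hat u,\hat T$, the estimation problem is

$$\min_{T\ge0}\ J(T)=\alpha\|f(T)-\hat f\|^2+\beta\|u(T)-\hat u\|^2+\gamma\|T-\hat T\|^2.\tag{2}$$

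Norms without a subscript are Euclidean, and all arcs are counted. *Throughout, $\alpha>0$ and $\beta,\gamma\ge0$ are arbitrary fixed rational weights.* Since $\sum_jT_j\le\sum_af_a(T)$, the function $J$ is coercive.

Minimizing the same objective over $(h,u,T)$ subject to (1) gives the convex QPEC of [15]. The two formulations differ only where a demand vanishes, because (1) then allows the corresponding component of $u$ to fall below the minimal travel time.

**Lemma 1**

1. *The maps $f$ and $u$ are Lipschitz continuous. If all $s_a=1$, then $mk$ is a Lipschitz constant for both, and changing $d$ to $d'$ changes $f(T)$ by at most $\|d-d'\|$.*
2. *A feasible point $(h,u,T)$ with $T>0$ is a local minimizer of the QPEC if and only if $T$ is a local minimizer of $J$.*
3. *If the OD-pairs have a common origin and distinct destinations, then every local minimizer $T>0$ of $J$ is rational, with bit length bounded by a fixed polynomial in the input size.*

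We call a network a *unit network* if it is acyclic, its OD-pairs have a common origin and distinct destinations, and $c_a(f_a)=f_a+d_a$ with positive integers $d_a$. Parallel arcs are allowed. They can be removed by replacing every arc with two copies in series, which does not change the equilibrium flows.

## 3 Networks that evaluate circuits

### 3.1 The universality theorem

Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. A *circuit* starts from inputs $\tau_1,\dots,\tau_k$ and the constant $1$. Each gate forms the sum or difference of two earlier values, or the positive part or a copy of one. Some gates are declared outputs. The size of the circuit is the number of its gates and inputs. Maxima, minima and absolute values take a bounded number of gates, and multiplication by a $b$-bit integer takes $O(b)$ gates.

**Theorem 2** *Given a circuit computing $F:\mathbb R^k\to\mathbb R^l$ and an integer $R\ge1$, one can construct in polynomial time a unit network with $k$ destinations, a list $P_0$ of paths, integer vectors $T^0,f^0$, arcs $a_1,\dots,a_l$ and a rational $\varepsilon>0$ such that, for every path set $P\supseteq P_0$,*

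$$f_{a_j}(T^0+\tau)=f^0_{a_j}+\varepsilon F_j(\tau)\qquad\text{whenever }\|\tau\|_\infty\le R.$$

*Moreover:*

1. *The graph and $\varepsilon$ do not depend on $R$. The entries of $d,T^0,f^0$ are at most $R$ times a polynomial in the size of the circuit. All entries of $T^0$ exceed $R$, and $f_{a_j}(T^0)\ge R$.*
2. *If the circuit does not use the constant, then $f(T^0)=f^0$, and on the above box $f(T^0+\tau)-f(T^0)$ and $u(T^0+\tau)-u(T^0)$ are positively homogeneous in $\tau$.*

Every continuous piecewise affine function on a box is a maximum of minima of its affine pieces [12]. If these pieces are rational, a positive multiple of the function is therefore computed by a circuit. Conversely, $f(T)$ is always continuous and piecewise affine with rational pieces. Up to scale and translation, these properties thus characterize the responses of arc flows to demand.

The theorem also shows how general the motivating example of [15] is. The feasible set of any QPEC with integer data is the zero set of the circuit

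$$F(z)=\|(Az-a)^+\|_1+\|Bz-b\|_1+\|\min\{Cz-c,Dz-d\}\|_1 .$$

Within a prescribed box, it is therefore a translate of the set of demands that reproduce a single traffic count.

### 3.2 The construction

By inserting copy gates we arrange the circuit in layers $1,\dots,D$. Layer 1 consists of copies of the inputs and the constant, every later gate reads only from the preceding layer, and the outputs lie in layer $D$. Put $\tau_0=1$ if the circuit uses the constant and $\tau_0=0$ otherwise.

The nodes are numbered $1,\dots,n$ in the following order: the origin $o$, a reference node $r$, a node $v_0$, four nodes $i_1,i_2,i_3,i_4$ for each gate $i$, and the destinations $v_1,\dots,v_k$. Let $Q=12n^2$. For $p\in\mathbb R^n$ define the linear forms

$$X_i=p(i_2)-p(i_3),\qquad Y_i=p(i_4)-p(i_1),\qquad W_i=X_i+Y_i,$$

and

$$\lambda_i=\begin{cases}
6\,(p(v_j)-p(r))&\text{if $i$ is in layer 1 and copies }\tau_j,\\
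W_j&\text{if $i$ copies gate }j,\\
W_j\pm W_{j'}&\text{if $i$ is the sum or difference of gates }j,j',\\
2X_j-Y_j&\text{if $i$ is the positive part of gate }j.
\end{cases}$$

Let $(H_{vw})$ be the Hessian matrix of the quadratic form

$$H(p)=n\sum_i\bigl(6\lambda_i^2-2Q\lambda_iW_i\bigr).\tag{3}$$

Its entries are integers, and we shall see that $|H_{vw}|<Q^2$. The network has two kinds of arcs:

- for all nodes $v<w$, there are $Q^2-H_{vw}$ *regular* arcs from $v$ to $w$;
- for each gate $i$, there are $nQ^2/2$ *switch* arcs from $i_2$ to $i_3$, and as many from $i_1$ to $i_4$.

Regular arcs will always be in use and therefore respond linearly. One group of switch arcs opens when the value of the gate is negative, the other when it is positive. The two groups together react linearly on the preceding layer, and the term $6\lambda_i^2$ in (3) cancels this reaction.

It remains to choose the free-flow times. For each $v\ne o$ fix a regular arc from $o$ to $v$, its *entry arc*. For each $v\notin\{o,v_k\}$ fix a regular arc from $v$ to $v_k$, its *exit arc*. To every arc $a=(v,w)$ that is not an entry arc we assign a path from $o$ to $v_k$. It consists of the entry arc of $v$ (unless $v=o$), the arc $a$, and the exit arc of $w$ (unless $w=v_k$). The list $P_0$ contains these paths and the entry arcs of $v_1,\dots,v_k$, regarded as paths.

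Let $\omega=(k+2)R$. The path flow $h^0$ is zero on paths assigned to switch arcs and equals $3m\omega$ on the other paths of $P_0$. Put $f^0=\Delta h^0$, $T^0=\Lambda h^0$ and $Z=1+\max_af^0_a$. With $a^0$ the entry arc of $v_0$, and $[\cdot]$ denoting an indicator, we set

$$d_a=Z(w-v)-f^0_a+\tau_0[a=a^0]\qquad\text{for }a=(v,w).\tag{4}$$

The output arc of an output gate $i$ is any regular arc from $i_1$ to $i_2$.

## 4 From circuits to estimation problems

### 4.1 One wrong count

The objective (2) involves all arcs and all demands $T\ge0$, whereas Theorem 2 concerns the output arcs and a box. We bridge this gap as follows.

Let $F$ be a circuit with one output and let $M\ge1$ be an integer. Take the network of Theorem 2 with $R=M+1$. Let $m$ be its number of arcs and $a_*$ its output arc, and put

$$C=mk,\qquad L=5kC^2.$$

Attach to each destination a path of $L$ new arcs with travel time $f_a+1$, and move the destination to the end of this path. The flows on the old arcs are unaffected. As data $(\hat f,\hat u,\hat T)$ we take the exact equilibrium values at $T^0$, except that the count on $a_*$ is lowered by $M$. All data are nonnegative. We call this instance $\mathcal I(F,M)$.

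Let $\varphi(\tau)=f(T^0+\tau)-f(T^0)$ and $\psi(\tau)=u(T^0+\tau)-u(T^0)$, both taken in the old network. Then

$$\begin{aligned}
J(T^0+\tau)&=\alpha M^2+2\alpha M\varphi_{a_*}(\tau)+\Phi(\tau),\\
\Phi(\tau)&=\alpha\|\varphi(\tau)\|^2+(\alpha L+\gamma)\|\tau\|^2+\beta\|L\tau+\psi(\tau)\|^2 .
\end{aligned}\tag{5}$$

An *inward step* at $\tau\neq0$ is a vector $\sigma=-\operatorname{sign}(\tau_j)e_j$ with $|\tau_j|=\|\tau\|_\infty$. We say that $F$ is *confining with radius* $R_0$, an integer at least 2, if $F(\tau+s\sigma)\le F(\tau)$ whenever $\|\tau\|_\infty\ge R_0$, $\sigma$ is an inward step and $0\le s\le1$.

**Proposition 3**

1. *In $\mathcal I(F,M)$, if $T^0+\tau\ge0$ and $\|\tau\|_\infty\ge M+1$, then every inward step satisfies*
$$J(T^0+\tau+s\sigma)\le J(T^0+\tau)-\alpha s\|\tau\|_\infty,\qquad 0\le s\le1.\tag{6}$$
2. *Suppose $F$ is confining with radius $R_0$ and $\eta>0$ is rational. One can compute in polynomial time an integer $M\ge R_0$ such that (6) holds whenever $T^0+\tau\ge0$ and $\|\tau\|_\infty\ge R_0$, and*
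$$J(T^0+\tau)=\mu_0+\mu_1\bigl(F(\tau)+E(\tau)\bigr)\qquad\text{for }\|\tau\|_\infty\le R_0 .$$
*Here $\mu_0$ and $\mu_1>0$ are computable rationals, $E\ge0$, $E(0)=0$, and $E$ has Lipschitz constant $\eta$.*

### 4.2 Boolean computations

A continuous function cannot read off the binary digits of its argument everywhere. The next lemma avoids this familiar difficulty, cf. [4], by reading the digits twice, once for even and once for odd integers. We identify $\{0,1\}^\nu$ with $\{0,\dots,N-1\}$, where $N=2^\nu$ and $\nu\ge2$.

**Lemma 4** *Let Boolean circuits compute functions $b:\{0,\dots,N-1\}\to\{0,\dots,B-1\}$ and $S:\{0,\dots,N-1\}\to\{0,\dots,N-1\}$, where $B$ is a power of two. Let $K=4(N+B)$. Then one can construct in polynomial time a circuit for*

$$G(x,y)=\min_{0\le z<N}\bigl\{b(z)+K|y-z|+|x-S(z)|\bigr\},\qquad (x,y)\in\mathbb R^2 .$$

## 5 The complexity of local minimization

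We call an integer vector $T\ge0$ an *integer local minimizer* if $J(T)\le J(T')$ for all $T'=T\pm e_j\ge0$.

### 5.1 One OD-pair

With a single demand, bisection suffices, as it does for the bilevel linear programs in [16]. The hardness statement below has close relatives in [3, 16].

**Proposition 5** *For one OD-pair, a local minimizer and an integer local minimizer of (2) can be computed in polynomial time. Deciding whether the global minimum is at most a given number is NP-hard, even for unit networks.*

### 5.2 Two OD-pairs

A second destination changes the picture completely.

**Theorem 6** *For unit networks with two OD-pairs, it is NP-hard to find a local minimizer of (2) or its global minimum, and coNP-hard to decide whether $\hat T$ is a local minimizer. This holds even if all data are integers bounded by a polynomial in the size of the network, and $(\hat f,\hat u,\hat T)$ is an exact equilibrium except that one count is too small by one.*

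*If integer data of arbitrary size are admitted, it is NP-hard even to find a point within distance one of a local minimizer.*

The result carries over to the QPEC. Use the polynomial path list $P_0$, extended along the attached paths, and add the side constraints $T_j\ge1$. By (6) and Lemma 1, the local minimizers of this QPEC project onto those of $J$. Local minimization of convex QPECs is therefore strongly NP-hard with only two design variables.

The instances in Theorem 6 are highly degenerate at $\hat T$. One might hope to escape by perturbing the data and by asking only for a local optimality property that is easy to check. The next result shows that this does not suffice in general. Recall that PLS is the class of local search problems in which starting solutions, costs and improving neighbours can be computed in polynomial time [9].

**Theorem 7** *Finding an integer local minimizer of (2) is PLS-complete. It is PLS-hard for unit networks with two OD-pairs. The reduction remains valid if the free-flow times are changed by an arbitrary vector of norm at most $2^{-q}$, where $q$ is polynomial in the input size.*

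Large numbers are needed here, since with two OD-pairs an exhaustive search over integer demands takes pseudo-polynomial time.

## 6 The active set method revisited

The preceding results rule out efficient algorithms only under complexity assumptions. For descent methods we obtain an unconditional bound.

**Theorem 8** *For every $\nu\ge1$ there is an instance of (2) on a unit network with two OD-pairs, of size polynomial in $\nu$, with the following properties.*

1. *The function $J$ has exactly one local minimizer $T^*$.*
2. *The connected component of $\{T\ge0: J(T)\le J(\hat T)\}$ that contains $\hat T$ consists of positive vectors.*
3. *Every polygonal path from $\hat T$ to $T^*$ on which $J\le J(\hat T)$ has more than $2^\nu$ segments.*

The active set method of [15] moves along feasible segments on which the objective decreases. On a convex QPEC with a nonnegative objective it can stop only at a local minimizer. Suppose it is started at an equilibrium for the prior demand $\hat T$, as suggested there. By Theorem 8 and Lemma 1 it then needs more than $2^\nu$ iterations, whatever rules are used to add and drop constraints. The same bound applies to every method that moves along straight descent segments in the space of demands, however much work it spends on choosing them.

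## 7 Conclusions and extensions

We have shown that single-origin networks with identical slopes evaluate piecewise linear circuits exactly. As a consequence, local demand estimation is tractable for one OD-pair and, unless P = NP, intractable for two. An efficiency guarantee for a local method must therefore rest on further assumptions about the network or the data, or on a weaker notion of solution.

Our results concern the worst case. The factor $\varepsilon$ decreases exponentially with the depth of the circuit, and the networks are dense. We do not know whether planar networks are universal, and we have not treated quartic or other nonlinear travel times. Theorem 7 covers nondegenerate data, but only for integer local minimizers. The complexity of finding an exact local minimizer for two OD-pairs under the linear independence condition of [15] remains open.

## 8 Appendix: Proofs

**Proof of Lemma 1.** Let $h,h'$ be equilibria for $T,T'$, with arc flows $f,f'$ and minimal travel times $u,u'$. We have $f^\top c(f)=T^\top u$ and $f'^\top c(f)\ge T'^\top u$, and the same relations hold with the roles exchanged. Hence

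$$s_{\min}\|f-f'\|^2\le(f-f')^\top(c(f)-c(f'))\le(T-T')^\top(u-u').$$

The time along any path changes by at most $s_{\max}\sqrt m\,\|f-f'\|$, so $\|u-u'\|\le s_{\max}\sqrt{mk}\,\|f-f'\|$. The two inequalities give the Lipschitz bounds. For unit slopes, equal demands and different free-flow times, the same argument gives $(f-f')^\top(f+d-f'-d')\le0$. This proves statement 1.

Near a feasible point with $T>0$, the objective of the QPEC at a feasible $(h',u',T')$ equals $J(T')$. This gives the "if" part of statement 2. Conversely, the polyhedron $\{h'\ge0:\Delta h'=f(T'),\ \Lambda h'=T'\}$ is nonempty. It consists of equilibria, because each of its elements has total travel time $T'^\top u(T')$. By Hoffman's bound [6], the distance from $h$ to this polyhedron is at most a constant times the violation of its constraints. It therefore tends to zero as $T'\to T$, which gives the "only if" part.

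For statement 3, use (1) if the paths are listed, and the equivalent system in arc flows and node potentials otherwise. Fix a complementarity pattern satisfied at the local minimizer. This yields a convex quadratic program of polynomial size, of which our point is a local and hence a global solution. The objective is strictly convex in $f$, and $f$ determines $T$ by flow conservation. All solutions thus have the same $T$. A solvable convex quadratic program has a solution of polynomial bit length [11]. □

**Proof of Theorem 2.** We write down the equilibrium and verify it.

*The network is well defined.* The coefficients of $\lambda_i$ and $W_i$ are integers of absolute value at most 6 and 1, respectively. There are at most $n/4$ gates, so

$$|H_{vw}|\le n\cdot\tfrac n4\,(432+24Q)=9Q+\tfrac12Q^2<Q^2 .$$

Thus any two nodes are joined by a regular arc, and $m=O(n^6)$. The numbers (4) are positive integers. The flow $f^0$ vanishes on switch arcs and is at least $3m\omega$ on regular arcs. The coefficients of each $\lambda_i$ and each $W_i$ sum to zero, so the rows of $(H_{vw})$ sum to zero.

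*Potentials.* Fix $\tau$ with $\|\tau\|_\infty\le R$ and let $\kappa=1/(nQ^2)$. For a gate $i$ in layer $t$, let $g_i$ be its value multiplied by $\kappa(6/Q)^t$. Define $p$ by

$$p(r)=0,\qquad p(v_j)=\kappa\tau_j\quad(0\le j\le k),\qquad p(o)=-\kappa\sum_{j=0}^k\tau_j,$$

$$p(i_2)=-p(i_3)=2g_i^+-g_i^-,\qquad p(i_4)=-p(i_1)=g_i^+-2g_i^- .$$

The entries of $p$ sum to zero. At this point $W_i=6g_i$ and $2X_i-Y_i=6g_i^+$. The definition of $\lambda_i$ therefore gives $\lambda_i=Qg_i$ for every gate. Consequently

$$\nabla H(p)=n\sum_i\bigl[(12\lambda_i-2QW_i)\nabla\lambda_i-2Q\lambda_i\nabla W_i\bigr]=-2nQ^2\sum_ig_i\nabla W_i .\tag{7}$$

The vanishing of the coefficient of $\nabla\lambda_i$ is the cancellation announced in Section 3.2.

*Flow conservation.* For $a=(v,w)$ put

$$\delta_a=\begin{cases}p(w)-p(v)-\tau_0[a=a^0]&\text{if $a$ is regular,}\\ (p(w)-p(v))^+&\text{if $a$ is a switch arc.}\end{cases}$$

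Leaving aside the term $\tau_0[a=a^0]$, the net inflow of $\delta$ into a node $v$ along regular arcs is

$$\sum_{w\ne v}(Q^2-H_{vw})(p(v)-p(w))=nQ^2p(v)+\nabla H(p)_v .$$

By (7), the gradient vanishes outside the gate nodes. The net inflow is therefore $0$ at $r$ and $\tau_j$ at the destination $v_j$. At $v_0$ it is $\tau_0$, which the omitted term cancels.

Each switch arc from $i_2$ to $i_3$ carries $2g_i^-$, and each one from $i_1$ to $i_4$ carries $2g_i^+$. Including these arcs, the net inflows at $i_2$ and $i_4$ are

$$nQ^2\bigl[(2g_i^+-g_i^-)-2g_i-g_i^-\bigr]=0\qquad\text{and}\qquad nQ^2\bigl[(g_i^+-2g_i^-)-2g_i+g_i^+\bigr]=0 .$$

Those at $i_3$ and $i_1$ are their negatives. Thus $\delta$ is a signed flow from $o$ with demand $\tau$.

*Path flows.* From one layer to the next, the largest $|g_i|$ is multiplied by at most $12/Q\le1$. Hence $|p(v)|\le2\kappa(1+kR)$ for all $v$, and $|\delta_a|\le\omega$ for all $a$.

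Call an arc *inner* if it is neither an entry arc nor an exit arc. Define a signed flow $h'$ on $P_0$ as follows.

- The path assigned to an inner arc $a$ gets $\delta_a$.
- The path assigned to the exit arc $a$ of a node $v$ gets $\delta_a$ minus the sum of $\delta$ over the inner arcs with head $v$.
- The entry arcs of the destinations get the values that make $\Lambda h'=\tau$.

Then $\delta-\Delta h'$ is supported on the entry arcs and is conserved at every node other than $o$. It therefore vanishes. All entries of $h'$ have absolute value at most $2m\omega+R\le3m\omega$, and those belonging to switch arcs are nonnegative. So $h=h^0+h'$ is a nonnegative path flow with demand $T^0+\tau$ and arc flow $f=f^0+\delta$.

*Wardrop's conditions.* Put $\pi(v)=Zv+p(v)$. By (4), a regular arc $a=(v,w)$ has travel time $f_a+d_a=\pi(w)-\pi(v)$. A switch arc has travel time $Z(w-v)+(p(w)-p(v))^+\ge\pi(w)-\pi(v)$, with equality if it is used. Every path from $o$ to $v_j$ thus takes time at least $\pi(v_j)-\pi(o)$, and every used path takes exactly this time. Hence $h$ is an equilibrium for each $P\supseteq P_0$.

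On the output arc of gate $i$ we have $\delta_a=p(i_2)-p(i_1)=3g_i$. This proves the main assertion with $\varepsilon=3\kappa(6/Q)^D$. Statement 1 follows from the definitions and from $3m\omega-\omega\ge R$. If $\tau_0=0$, then $p$ and $\delta$ are positively homogeneous in $\tau$, which gives statement 2. □

**Proof of Proposition 3.** By Lemma 1, $\varphi$ and $\psi$ have Lipschitz constant $C$, and they vanish at $0$. Let $t=\|\tau\|_\infty\ge2$ and consider the segment $\tau+s\sigma$, $0\le s\le1$, which is feasible because it moves a demand towards its value in $T^0$. On this segment the norm is at most $kt$, and the moving coordinate has absolute value at least $t/2$. For almost all $s$, the derivatives of the three terms of $\Phi$ are therefore at most

$$2\alpha kC^2t,\qquad-\alpha Lt,\qquad\beta t\,(-L^2+4kCL+2kC^2).$$

Since $L=5kC^2$, the last bound is nonpositive and

$$\Phi(\tau+s\sigma)\le\Phi(\tau)-3\alpha Cst .\tag{8}$$

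The term $2\alpha M\varphi_{a_*}$ in (5) increases by at most $2\alpha MCs$. This proves (6) for $t\ge M+1$.

If $R_0\le t\le M+1$, then $\varphi_{a_*}=\varepsilon(F-F(0))$ on the segment. For confining $F$ this term does not exceed its initial value, so (6) follows from (8). On the box of radius $R_0$, the function $\Phi$ has Lipschitz constant

$$C_1=2kR_0\bigl(\alpha C^2+\alpha L+\gamma+\beta(L+C)^2\bigr).$$

Neither $C_1$ nor $\varepsilon$ depends on $M$. Choose the least integer $M\ge R_0$ with $2\alpha M\varepsilon\eta\ge C_1$, and put $\mu_1=2\alpha M\varepsilon$, $\mu_0=\alpha M^2-\mu_1F(0)$ and $E=\Phi/\mu_1$. □

**Proof of Lemma 4.** Let $\bar y$ be the projection of $y$ onto $[0,N-1]$. For $e\in\{0,1\}$, let $D_e$ be the distance from $\bar y$ to the integers of parity $e$. These distances can be computed by repeated folding, cf. [17]. Put $t_0=\bar y$ and $t_j=|t_{j-1}-2^{\nu-j}|$. The first $\nu-1$ folds preserve both distances and lead into $[0,2]$. Hence $D_1=t_\nu$ and $D_0=1-t_\nu$.

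For each $e$, start with $\rho=\bar y-e$ and $z_0=e$. For $j=\nu-1,\dots,1$ compute

$$z_j=\min\bigl\{1,\ (4(\rho-2^j)+5)^+\bigr\},\qquad\rho\leftarrow\rho-2^jz_j .$$

Suppose $\rho$ is within $3/4$ of an even integer in $[0,2^{j+1})$. If this integer is at least $2^j$, then $\rho-2^j\ge-3/4$ and $z_j=1$. Otherwise $\rho-2^j\le-5/4$ and $z_j=0$. By induction, if $D_e\le3/4$, then the $z_j$ are the binary digits of the integer of parity $e$ nearest to $\bar y$. In all cases $z_j\in[0,1]$.

Feed these values into the Boolean circuits, with $\min$ for conjunction and $1-\cdot$ for negation, and assemble the outputs as binary numbers. This gives $b_e\in[0,B-1]$ and $S_e\in[0,N-1]$, which are the correct values when $D_e\le3/4$. We claim that

$$G(x,y)=K|y-\bar y|+\min_{e\in\{0,1\}}\bigl\{b_e+KD_e+|x-S_e|\bigr\}.$$

Since $|y-z|=|y-\bar y|+|\bar y-z|$, we may assume $y=\bar y$. For fixed $x$, the expression $b+|x-S|$ varies by less than $K/4$ over $b\in[0,B-1]$ and $S\in[0,N-1]$. The nearest integer is within $1/2$ of $y$. In both minima we may therefore discard all terms in which the distance exceeds $3/4$. The remaining terms are the same. □

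**Proof of Proposition 5.** Put $J=+\infty$ for $T<0$. By coercivity, we can compute a power of two $w\ge1$ of polynomial bit length with $J(w)\ge J(0)$. Starting from $T=0$, we maintain the invariant

$$J(T)\le\min\{J(T-w),J(T+w)\}.$$

In each step we replace $T$ by the best of $T-w/2$, $T$, $T+w/2$ and halve $w$. This preserves the invariant. When $w=1$, the point $T$ is an integer local minimizer.

At every stage, the minimum of $J$ over $[T-w,T+w]$ is attained in the interior of this interval, so the interval contains a local minimizer. By Lemma 1, every local minimizer has denominator at most $2^q$, with $q$ polynomial. Once $2w<2^{-2q}$, the interval contains only one such rational number, and continued fractions find it in polynomial time.

For hardness, let $\chi$ be a Boolean circuit with $\nu$ inputs. Apply Lemma 4 with $b=1-\chi$ and $S=0$, and put $F(y)=G(0,y)$. This function is confining with radius $N+1$. If $\chi$ is satisfiable, then $F$ vanishes at a point of $[0,N-1]$, and otherwise $F\ge1$. Proposition 3 with $\eta=1/(2N)$ gives $\min J\le\mu_0+\mu_1/2$ in the first case and $\min J\ge\mu_0+\mu_1$ in the second. □

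**Proof of Theorem 6.** Let $\chi$ be a Boolean circuit with $\nu$ inputs. Apply Lemma 4 with $b=2-2\chi$ and $S=0$ to obtain a circuit for $G(0,y)$. In this circuit replace the constant $1$ by a variable $s\ge0$. All gates are positively homogeneous, so the new circuit computes $sG(0,y/s)$ for $s>0$, and the continuous extension of this function for $s=0$. Substituting $s=x^+$ and subtracting $x^+$, we obtain a circuit without constant for

$$F(x,y)=\min_{0\le z<N}\bigl\{(1-2\chi(z))\,x^++K|y-zx^+|\bigr\}.$$

Consider the instance $\mathcal I(F,1)$. By Theorem 2 its data are polynomially bounded integers, and they are exact except for one count that is too small by one. By (6), every local minimizer $\hat T+\tau$ satisfies $\|\tau\|_\infty<2$. For such $\tau$ and $0\le s\le1$, homogeneity and (5) give

$$J(\hat T+s\tau)=\alpha+2\alpha\varepsilon sF(\tau)+s^2\Phi(\tau),$$

where $\Phi(\tau)>0$ if $\tau\ne0$.

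If $\chi$ is unsatisfiable, then $F\ge0$. The objective increases strictly along each of these rays, so $\hat T$ is the only local minimizer, and it is global. If $\chi(z)=1$, then $F(1,z)<0$. The direction $(1,z)$ is then a descent direction at $\hat T$, so $\hat T$ is not a local minimizer and $\min J<\alpha$. This proves the first part of the theorem.

In the satisfiable case, Lemma 1 shows that every local minimizer has distance at least $2^{-q}$ from $\hat T$, with $q$ polynomial. Multiplying $d,\hat f,\hat u,\hat T$ by $2^{q+2}$ multiplies all local minimizers by the same factor. They are then at distance at least 4 from the new $\hat T$ if $\chi$ is satisfiable, and equal to it otherwise. A point within distance one of a local minimizer distinguishes the two cases. □

**Proof of Theorem 7.** The integer vectors $T\ge0$ with $J(T)\le J(0)$ have polynomial bit length. Their objective values are rationals that can be computed in polynomial time. Scaling and rounding turns these values into integer costs with the same strict comparisons, so the problem is in PLS.

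For hardness we use the PLS-complete problem FLIP [9]. Given a Boolean circuit that computes a nonnegative integer cost $w(z)$, it asks for a string $z$ whose cost cannot be lowered by changing one bit. Let $S(z)$ be the first improving neighbour of $z$, and $S(z)=z$ if there is none. Apply Lemma 4 with $b=Nw$ and put

$$F(x,y)=\min\{G(x,y),\,G(y,x)\}.$$

Each function entering this minimum is a sum of convex functions of the two separate coordinates, with minimizer in $[0,N-1]^2$. Hence $F$ is confining with radius $R_0=N+1$. Apply Proposition 3 with $\eta=1/2$.

Let $(x,y)$ be an integer point. By symmetry we may assume that

$$F(x,y)=b(z)+K|y-z|+|x-S(z)|$$

for some $z$. If $(x,y)\ne(S(z),z)$, then a unit coordinate step towards $(S(z),z)$ lowers $F$ by at least one. If $(x,y)=(S(z),z)$ and $S(z)\ne z$, then

$$G(y,x)\le b(S(z))+|z-S(S(z))|\le b(z)-N+(N-1)<F(x,y),$$

which is impossible.

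Now let $T^0+\tau\ge0$ be an integer point that is not of the form $T^0+(z,z)$ with $S(z)=z$, and let $t=\|\tau\|_\infty$. It has a neighbour at which $J$ is lower by at least $\mu_1/2$ if $t<R_0$, and by at least $\alpha t$ if $t\ge R_0$. Every integer local minimizer therefore yields a solution of FLIP.

Finally, change the free-flow times by a vector of norm $\xi\le1$. By Lemma 1, all flows and minimal travel times change by at most a polynomial multiple of $\xi$. The residuals in (2), at $T^0+\tau$ and its neighbours, are at most a polynomial multiple of $M+t$. The values of $J$ at these points thus change by at most a polynomial multiple of $\xi(M+t)$. For $\xi\le2^{-q}$ with a suitable polynomial $q$, this is less than half of the above margins, for all $t$ simultaneously. □

**Proof of Theorem 8.** Let $N=2^{\nu+1}$. Let $\zeta(x)$ be the distance from the projection of $x$ onto $[0,N]$ to the even integers. The folding in the proof of Lemma 4 gives a circuit of polynomial size for $\zeta$, and hence for

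$$F(x,y)=4N\,|y-\zeta(x)|+|x-N| .$$

This function is confining with radius $R_0=2N+2$. Apply Proposition 3 with $\eta=1/2$. All local minimizers of $J$ then lie in the interior of the box of radius $R_0$ around $\hat T=T^0$.

If $y\ne\zeta(x)$, then $F$ decreases at rate $4N$ in a vertical direction. If $y=\zeta(x)$ and $x\ne N$, then $F$ has derivative $-1$ along a direction of norm at most $\sqrt2$ that follows the graph of $\zeta$. In both cases $F+E$ decreases as well. Since $J$ attains its minimum, $T^*=\hat T+(N,0)$ is its only local minimizer.

Within the box, $J(\hat T+\tau)\le J(\hat T)$ implies $F(\tau)\le F(0)=N$, because $E\ge0=E(0)$. Hence

$$0\le x\le2N,\qquad|y-\zeta(x)|\le\tfrac14 .$$

This set lies in the interior of the box. The component of the sublevel set that contains $\hat T$ is therefore contained in it, and consists of positive demands.

A path from $\hat T$ to $T^*$ in this component meets each of the lines $x=0,1,\dots,N$. On consecutive lines, its $y$-coordinate is alternately within $1/4$ of $0$ and of $1$. No straight segment can therefore meet three of these lines. The path has at least $(N+1)/2>2^\nu$ segments. □
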